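# Model-free policy iteration without a rank condition: sharp error exponents for linear quadratic stochastic optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately an infinite-horizon linear quadratic stochastic (LQS) optimal control problem with state- and control-dependent noise can be solved from one batch of inexact data. A stabilizing gain is given, together with a bound $\kappa$ on the problem data and on the mean-square transients of this gain and of the optimal gain. No rank, controllability or excitation condition is imposed. We construct a fixed experiment and an off-policy policy iteration (PI) algorithm that turns moment data with error $\delta$ into a stabilizing gain. Its excess cost from the initial state of the experiment is $O(\delta)$. If $\kappa$ also bounds the $p$th-moment transient of the given gain, where $2<p\le\kappa$, then $N$ sample paths give excess cost $O(N^{-(1-2/p)})$ with high probability. The constants are polynomial in $\kappa$ and the dimensions, and each bound applies once it is below one. Examples with two Brownian motions show that neither exponent can be improved with polynomial constants. The lower bound in $N$ holds even for adaptive experiments with exactly observed paths. For $p=2$ it shows that no polynomial number of paths suffices.

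**Keywords:** Linear quadratic stochastic optimal control, Policy iteration, Adaptive dynamic programming, Sample complexity

## 1 INTRODUCTION

Since the work of Wonham [1], the infinite-horizon LQS problem has been treated through the stochastic algebraic Riccati equation (SARE). When the coefficients are known, the SARE can be solved by Newton's method or PI; see Damm and Hinrichsen [2] and Ni and Fang [3]. Adaptive dynamic programming (ADP) replaces the coefficients by data. Jiang and Jiang [4] gave an off-policy algorithm for deterministic systems. Zhang [5] obtained one for systems whose drift and diffusion both depend on the state and the control.

The convergence theorem of [5] needs exact expectations and a data matrix of full rank. In practice the expectations are sample averages, and a direct error estimate involves the smallest singular value of that matrix. This value can be tiny for harmless plants. For instance, take $\dot x_1=u-x_1$ and $\dot x_k=x_{k-1}/2-x_k$, $2\le k\le n$, started from the first unit vector. Whatever the input, the energy of $x_n$ is at most $4^{1-n}$ times that of $x_1$.

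Other guarantees for multiplicative noise also rely on nondegeneracy. Pang and Jiang [6] proved robustness and convergence of an off-policy PI under an excitation condition. The policy gradient bounds of Gravell et al. [7] depend on the smallest eigenvalue of the initial covariance. Xing et al. [8] identified the model from many trajectories under controllability assumptions. Zhang et al. [9] recently studied identifiability and multiple behavior policies for problems with regime switching.

More is known without multiplicative noise. Van Waarde et al. [10] characterized when exact data determine an optimal gain. Mania et al. [11] showed that the excess cost is quadratic in the parameter error, whereas Tsiamis and Pappas [12] showed that making this error small can take exponentially many samples. Yao and Zhu [13] treated a single off-policy batch in continuous time. The work closest to ours is Perdomo et al. [14]. For discrete-time systems with additive noise, they replaced the parameter error by a covariance-weighted error, and we borrow this viewpoint.

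To our knowledge, it has remained open whether the problem of [5] can be solved with an error bound that is uniform over poorly excited plants, and how many paths this takes. We answer both questions when a stabilizing gain $K_0$ and a bound $\kappa$ as in Assumption 1 are given. Let $n$ and $m$ be the state and input dimensions and $c$ an absolute constant. Cost is measured from the initial state of the experiments.

* Moment data with error $\delta$ give a stabilizing gain with excess cost at most $(nm\kappa)^c\delta$, provided this number is at most one (Theorem 1).
* Under the $p$th-moment bound of Assumption 2, with $p>2$, one nonadaptive batch of $N$ paths gives excess cost at most $(nm\kappa)^c(\log(1/\beta)/N)^{1-2/p}$ with probability $1-\beta$, under the same proviso (Theorem 2).
* No method of learning a gain, adaptive or not, has a better exponent with a polynomial constant. The examples use two Brownian motions, and their $n$ and $\kappa$ grow polylogarithmically in $N$ (Theorem 3).

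For $p>4$ the rate is faster than the Monte Carlo rate $N^{-1/2}$ at which the expectations themselves are known.

The key fact is Lemma 2. In the coordinates where a regularized reachability Gramian is the identity, the system is polynomially conditioned, however singular the Gramian may be. The algorithm estimates neither the model nor the value matrix, and it is analyzed in these coordinates.

Several tools are classical. These are input-normal coordinates (Moore [15]), stochastic Gramians (Benner and Damm [16]), the Bernstein inequality for rational functions (Borwein and Erdélyi [17]) and continuation for the SARE (Zhang et al. [18]). We also use instrumental variables (Bradtke and Barto [19]), probing at a random time (Kakade and Langford [20]) and median selection (Hsu and Sabato [21]).

Section 2 states the problem and the assumptions. Section 3 develops the algorithm and proves the upper bounds. Section 4 gives the examples behind the lower bounds, and Section 5 concludes.

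**Notation.** $\mathbf S^n$ is the space of real symmetric $n\times n$ matrices, ordered by $\preceq$. The symbol $|\cdot|$ is the Euclidean or Frobenius norm, $\langle U,V\rangle=\operatorname{tr}(U^TV)$, and $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. Letters $c,c',c_0$ denote positive absolute constants. We write $a\lesssim b$ if $a\le(nm\kappa)^cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The same symbols are used for symmetric matrices. In the proofs, $O(t)$ is a quantity of norm $\lesssim t$. Time integrals without limits are over $[0,\infty)$.

## 2 PROBLEM FORMULATION

Let $w_1,\dots,w_d$ be independent standard Brownian motions. Consider
$$dx=(Ax+Bu)\,ds+\sum_{j=1}^d(C_jx+D_ju)\,dw_j,\qquad x(0)=x_0,\tag{1}$$
where $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The cost is
$$J(u)=\mathbb E\int(x^TQx+u^TRu)\,ds,\qquad Q\succeq0,\quad R\succ0.$$
An adapted control is admissible if $\mathbb E\int(|x|^2+|u|^2)ds<\infty$. The setting of [5] is $d=1$.

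**Definition 1.** Let $\Phi_K$ be the fundamental matrix of (1) under $u=Kx$, and put $\kappa_K=\mathbb E\int|\Phi_K|^2ds$. The gain $K$ is a *stabilizer* if $\kappa_K<\infty$. We write $J(K)$ for its cost, and set $J(K)=\infty$ for all other gains.

**Problem (LQS).** Without knowing $A,B,C_j,D_j$, use experiments started at $x_0$ to find a stabilizer whose cost is close to the infimum of $J$ over admissible controls.

Define an operator on $\mathbf S^n$ by
$$\mathcal L_KX=(A+BK)X+X(A+BK)^T+\sum_j(C_j+D_jK)X(C_j+D_jK)^T.$$
We use the following standard facts [22, 23]. First, $e^{s\mathcal L_K}X=\mathbb E\,\Phi_K(s)X\Phi_K(s)^T$. Second, $K$ is a stabilizer if and only if $\mathcal L_K^*Y\preceq-I$ for some $Y\succeq0$, and then
$$-(\mathcal L_K^*)^{-1}W=\mathbb E\int\Phi_K^TW\Phi_K\,ds.\tag{2}$$

The SARE is
$$A^TP+PA+\sum_jC_j^TPC_j+Q-M^T(R+H)^{-1}M=0,$$
where $M=B^TP+\sum_jD_j^TPC_j$ and $H=\sum_jD_j^TPD_j$. A solution $P\succeq0$ is *stabilizing* if $K=-(R+H)^{-1}M$ is a stabilizer. In that case every admissible control satisfies
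$$J(u)=x(0)^TPx(0)+\mathbb E\int(u-Kx)^T(R+H)(u-Kx)\,ds.\tag{3}$$
A stabilizing solution exists if there is a stabilizer and the running cost is positive definite in $(x,u)$. These statements also hold for a nonnegative running cost with a cross term $2u^TSx$, with $M+S$ in place of $M$.

**Assumption 1.** The weights $Q,R$, a gain $K_0$ and a number $\kappa\ge2$ are known, and:

1. $|A|,|B|,|K_0|,|x_0|,|Q|,|R|,|R^{-1}|$ and $\sum_j(|C_j|^2+|D_j|^2)$ are at most $\kappa$;
2. $\kappa_{K_0}\le\kappa$;
3. the SARE has a stabilizing solution $P^*$, and its gain satisfies $\kappa_{K^*}\le\kappa$.

Every problem treated in [5] satisfies this assumption for some $\kappa$. If $Q\succeq I/\kappa$, the third item follows from the first two after a polynomial enlargement of $\kappa$. The next assumption is needed only for sample averages.

**Assumption 2.** For a known $p\in[2,\kappa]$, we have $\int\|\Phi_{K_0}(s)\|_p^2\,ds\le\kappa$.

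For $p=2$ it adds nothing. We will apply the following lemma in two coordinate systems.

**Lemma 1.** *Suppose that $|A|,|B|,|K|,\kappa_K$ and $\sum_j(|C_j|^2+|D_j|^2)$ are $\lesssim1$. Then:*

*(i) $\mathcal L_K^{-1}$ has norm $\lesssim1$, $-\mathcal L_K^{-1}I\asymp I$, and $\mathbb E|\Phi_K(s)|^2\lesssim e^{-s/\kappa_K}$;*

*(ii) $\mathbb E\int|x|^2ds\lesssim|x(0)|^2+\mathbb E\int|u-Kx|^2ds$;*

*(iii) there is $r_0\gtrsim1$ such that $\kappa_{K'}\le2\kappa_K$ whenever $|K'-K|\le r_0$.*

**Proof.** By (2), the map $-(\mathcal L_K^*)^{-1}$ preserves order and has norm at most $\kappa_K$. The matrix $Y=-(\mathcal L_K^*)^{-1}I$ has trace $\kappa_K$. Since $-\mathcal L_K^*I\lesssim I$, we get $Y\asymp I$. The same argument applies to $\mathcal L_K$.

If $u=Kx$, the drift of $x^TYx$ equals $-|x|^2\le-x^TYx/\kappa_K$. For general $u$ it is at most $-|x|^2/2+O(|u-Kx|^2)$. This proves (i) and (ii). Finally, $\mathcal L_{K'}^*Y\preceq-I/2$ when $|K'-K|\le r_0$ for a suitable $r_0\gtrsim1$, which gives (iii). ∎

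## 3 MODEL-FREE PI ALGORITHM

Assumption 1 holds throughout this section. We take $v=u-K_0x$ as the input, so $A$ and $C_j$ now stand for $A+BK_0$ and $C_j+D_jK_0$. A gain $F$ means $v=Fx$, that is, $K=K_0+F$. We write $\mathcal L_F,\Phi_F$ for the corresponding objects, and $\mathcal L,\Phi$ when $F=0$.

We first remove the value matrix from PI. For $\tau\in[0,1]$, let
$$J_\tau=\tau J+(1-\tau)\,\mathbb E\int v^TRv\,ds.$$
Its running cost is $x^TQ_\tau x+2v^TS_\tau x+v^TRv$, where $Q_\tau=\tau(Q+K_0^TRK_0)$ and $S_\tau=\tau RK_0$. For $\theta=(M,H)\in\mathbb R^{m\times n}\times\mathbf S^m$ and $P,W\in\mathbf S^n$, put
$$\mathcal BP=\Big(B^TP+\sum_jD_j^TPC_j,\ \sum_jD_j^TPD_j\Big),\qquad\mathcal TW=-\mathcal B(\mathcal L^*)^{-1}W,$$
$$W_\tau(F,\theta)=Q_\tau+F^T(M+S_\tau)+(M+S_\tau)^TF+F^T(R+H)F.$$
The Lyapunov equation for the cost $J_\tau$ of a gain $F$ is $\mathcal L^*P+W_\tau(F,\mathcal BP)=0$. With $\theta=\mathcal BP$, one PI step therefore reads
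$$\theta=\mathcal TW_\tau(F,\theta),\qquad F^+=\mathcal G_\tau(\theta):=-(R+H)^{-1}(M+S_\tau).\tag{4}$$
This system has only $mn+m(m+1)/2$ unknowns.

Next we introduce the norm in which (4) is stable. Fix $\lambda\in(0,1]$ and let
$$\Pi=x_0x_0^T+BB^T+\sum_jD_jD_j^T+\lambda I,\qquad\Lambda=-\mathcal L^{-1}\Pi.$$
Lemma 1 gives $\lambda I\lesssim\Lambda\lesssim I$. A tilde refers to the coordinates $\tilde x=\Lambda^{-1/2}x$. For example,
$$\tilde A=\Lambda^{-1/2}A\Lambda^{1/2},\quad\tilde B=\Lambda^{-1/2}B,\quad\tilde F=F\Lambda^{1/2},\quad\tilde W=\Lambda^{1/2}W\Lambda^{1/2},\quad\tilde\Pi=\Lambda^{-1/2}\Pi\Lambda^{-1/2}.$$
We write $|F|_\Lambda=|F\Lambda^{1/2}|$ and $|\theta|_\Lambda=|M|_\Lambda+|H|$. The algorithm never uses $\Lambda$, and no implied constant depends on $\lambda$.

**Lemma 2.** *The quantities $|\tilde x_0|$, $|\tilde A|$, $|\tilde B|$, $\sum_j(|\tilde C_j|^2+|\tilde D_j|^2)$ and $\mathbb E\int|\tilde\Phi|^2ds$ are all $\lesssim1$.*

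**Proof.** In the new coordinates the equation for $\Lambda$ is
$$\tilde A+\tilde A^T+\sum_j\tilde C_j\tilde C_j^T+\tilde\Pi=0.$$
Taking traces gives $\sum_j|\tilde C_j|^2+\operatorname{tr}\tilde\Pi=-2\operatorname{tr}A\lesssim1$. This bounds $\tilde x_0,\tilde B,\tilde C_j,\tilde D_j$ as claimed. It also bounds the semidefinite matrix $\tilde A+\tilde A^T$. Hence
$$|\tilde A|^2=\tfrac12|\tilde A+\tilde A^T|^2-\operatorname{tr}(A^2)\lesssim1.$$

Let $f(s)=\operatorname{tr}(e^{s\tilde{\mathcal L}}\tilde\Pi)\ge0$. Since $\int e^{s\tilde{\mathcal L}}\tilde\Pi\,ds=I$, we have
$$\int f\,ds=n,\qquad\mathbb E\int|\tilde\Phi|^2ds=\int\operatorname{tr}(e^{s\tilde{\mathcal L}}I)\,ds=\int sf(s)\,ds.$$
The Laplace transform $\hat f$ is rational. Counted with multiplicity, it has at most $n^2$ poles $z_l$. They are eigenvalues of $\mathcal L$, so $\operatorname{Re}z_l\le-1/\kappa$ by Lemma 1(i).

The function $\hat f(z)\prod_l(z-z_l)/(z+\bar z_l)$ is holomorphic on the closed left half-plane and vanishes at infinity. On the imaginary axis its modulus is $|\hat f|\le n$. For $0<t<1/\kappa$, the maximum principle now gives
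$$n+t\int sf(s)\,ds\le\hat f(-t)\le n\prod_l\frac{|\bar z_l-t|}{|z_l+t|}\le n\Big(\frac{1+\kappa t}{1-\kappa t}\Big)^{n^2}.$$
Letting $t\downarrow0$ yields $\int sf(s)\,ds\le2n^3\kappa$. ∎

Thus Lemma 1 applies to the transformed system. In particular,
$$|\mathcal TW|_\Lambda\lesssim|\tilde W|.\tag{5}$$

**Lemma 3.** *For each $\tau\in[0,1]$ there are $\theta_\tau^*=(M_\tau^*,H_\tau^*)$ and $F_\tau^*=\mathcal G_\tau(\theta_\tau^*)$ such that $H_\tau^*\succeq0$ and $\theta_\tau^*=\mathcal TW_\tau(F_\tau^*,\theta_\tau^*)$. They satisfy $F_0^*=0$, $F_1^*=K^*-K_0$ and*
$$|\theta_\tau^*|\lesssim1,\qquad|F_\tau^*-F_{\tau'}^*|\lesssim|\tau-\tau'|,\qquad\mathbb E\int|\tilde\Phi_{F_\tau^*}|^2ds\lesssim1.$$

**Proof.** Comparison with $K_0$ gives $P^*\lesssim I$, so $|K^*|\lesssim1$. By (3) and Lemma 1(ii) at $K^*$, every admissible control satisfies $\mathbb E\int|x|^2ds\lesssim|x(0)|^2+J$. The same bound holds for $u$, and hence for $v$. It follows that
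$$\mathbb E\int|v|^2ds\lesssim|x(0)|^2+J_\tau\qquad(0\le\tau\le1).\tag{6}$$

Add $\varepsilon|x|^2$, with $0<\varepsilon\le1$, to the running cost of $J_\tau$. The new Riccati equation has a stabilizing solution $P$. Comparison with $v=0$ gives $P\lesssim I$, so its gain $F$ satisfies $|F|\lesssim1$. By (6) and Lemma 1(ii), its closed loop satisfies
$$\mathbb E\int(|x|^2+|v|^2)\,ds\lesssim|x(0)|^2,\tag{7}$$
uniformly in $\varepsilon$ and $\tau$.

Let $\varepsilon\to0$ along a sequence on which $P$, $F$ and $-(\mathcal L_F^*)^{-1}I$ converge. The limit $P_\tau$ is a stabilizing solution for $J_\tau$, and its gain $F_\tau^*$ still satisfies (7). Put $\theta_\tau^*=\mathcal BP_\tau$. By (3), $P_\tau$ is the optimal value matrix, which identifies the two endpoints.

By (7), the costs $J_\tau$ and $J_{\tau'}$ differ by $O(|\tau-\tau'|\,|x(0)|^2)$ at either optimal control. Hence $|P_\tau-P_{\tau'}|\lesssim|\tau-\tau'|$, and the same follows for the gains. Finally, Lemma 1(ii) in the new coordinates and (7) give
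$$\mathbb E\int|\tilde x|^2ds\lesssim|\tilde x(0)|^2+|x(0)|^2\lesssim|\tilde x(0)|^2.\qquad∎$$

We now describe the experiment. It has parameters $h\le1\le T$ and $L\ge0$. Draw $e,\xi\sim\mathcal N(0,I_m)$ and a uniform time $\sigma\in[0,T]$, independently of each other and of the noise. Start at $x_0$, write $y=x(\sigma)$ and $a=(1+|y|^2)^{1/2}$, and apply
$$v(s)=\begin{cases}e,&0\le s<\min(h,\sigma),\\ a\xi,&\sigma\le s<\sigma+h,\\ 0,&\text{otherwise.}\end{cases}\tag{8}$$
The first pulse spreads the state over the directions that the input can reach. The second probes the system on the scale of its current state. Put
$$\Omega=\mathbb E\,yy^T,\quad\Omega_\lambda=\Omega+\lambda I,\quad E_1=\int_0^he^{As}ds,\quad E_2=\int_0^h\!\!\int_0^se^{At}B\,dt\,ds.$$

**Lemma 4.** *One can choose $h\asymp1$ and $T\asymp1$, depending only on $n,m,\kappa$, so that:*

*(i) $\Omega_\lambda\asymp\Lambda$;*

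*(ii) $|\tilde E_1/h-I|\le1/2$ and $|\tilde E_2|\lesssim1$;*

*(iii) for every constant input $v$, every $p\in[2,\kappa]$ and every $s\le h$, $\|x(s)\|_p\lesssim|x(0)|+|v|$.*

**Proof.** Until $h$ and $T$ are chosen, the implied constants do not depend on them. Part (ii) holds for small $h$ by Lemma 2. The Burkholder–Davis–Gundy inequality, whose constant is $c\sqrt p$, gives
$$\sup_{s\le h}\|x(s)\|_p\le|x(0)|+O(\sqrt h)\Big(\sup_{s\le h}\|x(s)\|_p+|v|\Big).$$
So (iii) also holds for small $h$.

For (i), let $x^\circ=\Phi x_0+\Psi e$ be the response to the input $e\mathbf 1_{[0,h)}$. Then $T\Omega=\int_0^T\mathbb E\,x^\circ x^{\circ T}ds$. Lemma 1(ii) in the new coordinates gives $\Omega\lesssim\Lambda$, and hence $\Omega_\lambda\lesssim\Lambda$.

For the converse, note that $\mathbb E\tilde\Psi(s)=s\tilde B+O(s^2)$ on $[0,h]$. The matrices $N_j(s)=\mathbb E[\tilde\Psi(s)w_j(s)]$ solve
$$N_j'=\tilde AN_j+\tilde C_j\mathbb E\tilde\Psi+\tilde D_j,\qquad N_j(0)=0.$$
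Therefore $\sum_j|N_j(h)-h\tilde D_j|^2\lesssim h^4$. Apply Bessel's inequality to the orthonormal variables $1$ and $w_j(h)/\sqrt h$, and use $(U+V)(U+V)^T\succeq\frac12UU^T-VV^T$. This gives, for some $\gamma\lesssim1$,
$$\mathbb E\,\tilde\Psi(h)\tilde\Psi(h)^T\succeq\frac{h^2}2\Big(\tilde B\tilde B^T+\sum_j\tilde D_j\tilde D_j^T-\gamma hI\Big).$$
After time $h$ the response evolves freely. Consequently
$$\frac{2T}{h^2}\Lambda^{-1/2}\Omega\Lambda^{-1/2}\succeq\int_0^{T-h}e^{s\tilde{\mathcal L}}\big(\tilde\Pi-\gamma hI-\lambda\Lambda^{-1}\big)\,ds.$$

We estimate the three terms using Lemmas 1 and 2. The integral of the first is $I-e^{(T-h)\tilde{\mathcal L}}I$, which is at least $\frac34I$ for a suitable $T\lesssim1$. The second subtracts at most $\frac14I$ for a suitable $h\gtrsim1$. The third subtracts at most $\lambda\kappa\Lambda^{-1}$, because $-\mathcal L^{-1}I\preceq\kappa I$. Thus $(2T/h^2)\Omega+\lambda\kappa I\succeq\Lambda/2$. ∎

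Fix these $h$ and $T$. On each path record $y$, $\xi$ and
$$\bar x=\int_\sigma^{\sigma+h}x\,ds,\qquad G=\int_\sigma^{\sigma+h+L}xx^Tds.$$
Define the following linear functions of $(\theta,W)$:
$$\rho(\theta,W)=2a\,\xi^TM\bar x+ha^2\xi^TH\xi-\langle W,G\rangle,$$
$$\eta_1(\theta,W)=\mathbb E\Big[\rho(\theta,W)\frac{\xi y^T}{a}\Big],\qquad\eta_2(\theta,W)=\mathbb E\Big[\rho(\theta,W)\frac{\xi\xi^T-I}{a^2}\Big].$$
The data $(\Omega,\eta_1,\eta_2)$ are finite arrays of expectations of observed quantities. They do not depend on $Q$ or $R$.

**Definition 2.** A symmetric matrix $\hat\Omega$ and linear maps $\hat\eta_1,\hat\eta_2$ are *$\lambda$-accurate* if $\frac12\Omega_\lambda\preceq\hat\Omega+\lambda I\preceq2\Omega_\lambda$ and, for all $\theta,W$,
$$\big|(\hat\eta_1-\eta_1)(\theta,W)\,\Omega_\lambda^{-1/2}\big|+\big|(\hat\eta_2-\eta_2)(\theta,W)\big|\le\sqrt\lambda\,(|\theta|+|W|).$$

If each of the three arrays has Euclidean error at most $\delta\le1/2$, the estimates are $2\delta$-accurate. The errors may come from sampling, quadrature or any other source. From the estimates we form the loss
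$$\ell(\theta,W)=\Big(\big|\hat\eta_1(\theta,W)(\hat\Omega+\lambda I)^{-1/2}\big|^2+|\hat\eta_2(\theta,W)|^2\Big)^{1/2}.$$
The next lemma takes the place of the rank condition.

**Lemma 5.** *Suppose that $L\ge\kappa\log(1/\lambda)$ and the estimates are $\lambda$-accurate. Put $\epsilon=\sqrt\lambda\,(|\theta|+|W|)$. Then*
$$|\theta-\mathcal TW|_\Lambda\lesssim\ell(\theta,W)+\epsilon,\qquad\ell(\theta,W)\lesssim|\theta-\mathcal TW|_\Lambda+\epsilon.$$

**Proof.** Let $P=-(\mathcal L^*)^{-1}W$ and $(\Delta_M,\Delta_H)=\theta-\mathcal TW$. Itô's formula for $x^TPx$ on $[\sigma,\sigma+h+L]$ gives
$$\mathbb E[\rho(\theta,W)\mid y,\xi]=2a\,\xi^T\Delta_M(E_1y+aE_2\xi)+ha^2\xi^T\Delta_H\xi-y^TPy+\rho_L.$$
Here $\rho_L$ is the conditional mean of the terminal value of $x^TPx$. By Lemmas 1(i) and 4(iii), $|\rho_L|\lesssim\lambda|W|a^2(1+|\xi|^2)$.

Both $\xi$ and $\xi\xi^T-I$ have mean zero given $y$, so the term $y^TPy$ drops out of $\eta_1$ and $\eta_2$. Also $\mathbb Ea^2\lesssim1$. The Gaussian moment identities therefore yield
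$$\eta_1=2\Delta_ME_1\Omega+O(\lambda|W|),\qquad\eta_2=2\big(h\Delta_H+\Delta_ME_2+E_2^T\Delta_M^T\big)+O(\lambda|W|).$$
We have $\Omega\Omega_\lambda^{-1/2}=\Omega_\lambda^{1/2}+O(\sqrt\lambda)$ and $|\Delta_M|\lesssim|\theta|+|W|$. Hence
$$\eta_1\Omega_\lambda^{-1/2}=2\Delta_ME_1\Omega_\lambda^{1/2}+O(\epsilon).$$
By Lemma 4,
$$|\Delta_ME_1\Omega_\lambda^{1/2}|\asymp|\Delta_M\Lambda^{1/2}\tilde E_1|\asymp|\Delta_M|_\Lambda,\qquad|\Delta_ME_2|=|\Delta_M\Lambda^{1/2}\tilde E_2|\lesssim|\Delta_M|_\Lambda.$$
These relations prove both inequalities with $|\eta_1\Omega_\lambda^{-1/2}|+|\eta_2|$ in place of $\ell$. Definition 2 transfers them to $\ell$. ∎

By Lemma 3, there is a fixed power $b$ of $nm\kappa$ such that
$$\Theta=\{\theta=(M,H):|\theta|\le b,\ H\succeq0\}$$
contains every $\theta_\tau^*$. The number $q$ of continuation steps is another fixed power of $nm\kappa$, rounded up. It is chosen in the proof of Theorem 1.

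---

**Algorithm 1**

1. Take $L\ge\kappa\log(1/\lambda)$. Apply the input (8) and estimate $\Omega,\eta_1,\eta_2$. Set $F_0=0$.
2. **For** $i=1,\dots,q+\lceil\log_2\log_2(4/\lambda)\rceil$:
   * set $\tau_i=\min(1,i/q)$;
   * let $\theta_i$ minimize $\ell\big(\theta,W_{\tau_i}(F_{i-1},\theta)\big)^2$ over $\theta\in\Theta$;
   * set $F_i=\mathcal G_{\tau_i}(\theta_i)$.
3. **Return** $\hat K=K_0+F_i$ for the last $i$.

---

Each iteration minimizes a convex quadratic function over a compact convex set. All iterations use the same data.

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let Assumption 1 hold, let $(nm\kappa)^c\lambda\le1$, and let the estimates be $\lambda$-accurate. Then Algorithm 1 returns a stabilizer, and*
$$J(\hat K)-J(K^*)\le(nm\kappa)^c\lambda.$$
*In particular, this holds with $\lambda=2\delta$ for arbitrary data errors of size at most $\delta$.*

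**Proof.** Since $\theta_i\in\Theta$, all iterates satisfy $|F_i|\lesssim1$, independently of $q$.

We first analyze one step, from $F$ to $F^+=\mathcal G_\tau(\theta^+)$. Assume $|F-F_\tau^*|_\Lambda\le r_0$, where $r_0\gtrsim1$ is given by Lemmas 1(iii), 2 and 3. Then $F$ is a stabilizer, and $\tilde{\mathcal L}_F^{-1}$ has norm $\lesssim1$.

Let $\mathcal R(\theta)=\theta-\mathcal TW_\tau(F,\theta)$. Completing the square gives
$$\mathcal R(\theta_\tau^*)=-\mathcal T\big[(F-F_\tau^*)^T(R+H_\tau^*)(F-F_\tau^*)\big].$$
By (5), $|\mathcal R(\theta_\tau^*)|_\Lambda\lesssim|F-F_\tau^*|_\Lambda^2$. On $\Theta$ we have $|\theta|+|W_\tau(F,\theta)|\lesssim1$. Hence Lemma 5 and the minimality of $\theta^+$ give
$$|\mathcal R(\theta^+)|_\Lambda\lesssim|F-F_\tau^*|_\Lambda^2+\sqrt\lambda.$$

The map $\mathcal R$ is affine. Its linear part is $I-\mathcal T\mathcal K_F$, where $\mathcal K_F\theta=F^TM+M^TF+F^THF$. Since $\mathcal L_F^*=\mathcal L^*+\mathcal K_F\mathcal B$, direct multiplication shows that
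$$(I-\mathcal T\mathcal K_F)^{-1}=I-\mathcal B(\mathcal L_F^*)^{-1}\mathcal K_F.$$
In the new coordinates every factor on the right has norm $\lesssim1$. Therefore $|\theta^+-\theta_\tau^*|_\Lambda\lesssim|F-F_\tau^*|_\Lambda^2+\sqrt\lambda$. Moreover,
$$F^+-F_\tau^*=-(R+H^+)^{-1}\big[M^+-M_\tau^*+(H^+-H_\tau^*)F_\tau^*\big].$$
So there is $\gamma\lesssim1$, with $\gamma\ge\max(1,1/r_0)$, such that
$$|F^+-F_\tau^*|_\Lambda\le\gamma\big(|F-F_\tau^*|_\Lambda^2+\sqrt\lambda\big).\tag{9}$$
By Lemma 3 we may also assume $|F_\tau^*-F_{\tau'}^*|_\Lambda\le\gamma|\tau-\tau'|$.

Choose $q\ge8\gamma^2$, and take $c$ so large that $\sqrt\lambda\le1/(16\gamma^2)$. Let $\varepsilon_i=|F_i-F_{\tau_i}^*|_\Lambda$, with $\tau_0=0$ and $\varepsilon_0=0$. If $\varepsilon_{i-1}\le1/(8\gamma)$, then $|F_{i-1}-F_{\tau_i}^*|_\Lambda\le1/(4\gamma)$, and (9) gives $\varepsilon_i\le1/(8\gamma)$. Thus this bound holds for all $i$.

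For $i>q$ the target no longer moves, and (9) gives
$$2\gamma\varepsilon_i\le\max\big\{(2\gamma\varepsilon_{i-1})^2,\ 4\gamma^2\sqrt\lambda\big\}.$$
Hence $2\gamma\varepsilon_{q+k}\le\max\{4^{-2^k},4\gamma^2\sqrt\lambda\}$. At termination,
$$|\hat K-K^*|_\Lambda\lesssim\sqrt\lambda.\tag{10}$$

Finally, consider any $K$ with $|K-K^*|_\Lambda\le r_0$. By Lemma 1(iii) it is a stabilizer, and its trajectory satisfies $\mathbb E\int|\tilde x|^2ds\lesssim|\tilde x_0|^2\lesssim1$. Identity (3) then gives
$$J(K)-J(K^*)\lesssim|K-K^*|_\Lambda^2.\tag{11}$$
Combining (10) and (11) completes the proof. ∎

We now replace expectations by sample means. Given $\beta\in(0,1/2]$, let $k$ be the smallest odd integer that is at least $4\log(1/\beta)$. Split $N$ independent runs of (8) into $k$ groups of $N'=\lfloor N/k\rfloor$ runs. Put
$$\nu=1-2/p,\qquad\lambda=\omega(N')^{-\nu},$$
where $\omega$ is a fixed power of $nm\kappa$ chosen below. Apply Algorithm 1 to the sample means of each group. Group $i$ produces a covariance $\hat\Omega_i$ and a gain $\hat K_i$. Define
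$$d_{ij}=\operatorname{median}_l\big|(\hat K_i-\hat K_j)(\hat\Omega_l+\lambda I)^{1/2}\big|,$$
and return a gain $\hat K=\hat K_i$ that minimizes $\operatorname{median}_jd_{ij}$.

**Theorem 2.** *There is an absolute constant $c$ with the following property. Let Assumptions 1 and 2 hold with $p>2$, and suppose that*
$$\varepsilon:=(nm\kappa)^c\Big(\frac{\log(1/\beta)}N\Big)^{1-2/p}\le1.$$
*Then, with probability at least $1-\beta$, $\hat K$ is a stabilizer and $J(\hat K)-J(K^*)\le\varepsilon$.*

**Proof.** We show first that each group is $\lambda$-accurate with probability at least $0.9$.

The function $\varphi(s)=\|\Phi(s)\|_p$ is submultiplicative, because the noise has independent increments. Hence
$$s\varphi(s)\le\int_0^s\varphi(t)\varphi(s-t)\,dt\le\kappa.$$
Together with Lemma 4(iii), this gives $\sup\varphi\lesssim1$ and $\|a\|_p\lesssim1$. Conditionally on $y$ and $\xi$, Assumption 2 gives $\int\|x(\sigma+s)\|_p^2ds\lesssim a^2(1+|\xi|^2)$.

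Let $|\rho|$ be the norm of the linear functional $\rho$, and put $V=(1+|\xi|^2)|\rho|/a^2$. By Minkowski's inequality, the conditional $L^{p/2}$ norm of $V$ given $y$ is $\lesssim1$. Put $z=\Omega_\lambda^{-1/2}y$, so that $\mathbb E|z|^2\le n$ and $|z|\le a/\sqrt\lambda$. The arrays whose means enter Definition 2 are
$$Z_1=\rho(\cdot)\,\xi z^T/a,\qquad Z_2=\rho(\cdot)(\xi\xi^T-I)/a^2.$$
They satisfy $|Z_1|\le a|z|V$ and $|Z_2|\lesssim V$.

Let $r=\min(2,p/2)$. Symmetrization shows that the mean $\bar Z$ of $N'$ independent copies of a Euclidean random vector $Z$ satisfies
$$\|\bar Z-\mathbb EZ\|_r\le2(N')^{1/r-1}\|Z\|_r.\tag{12}$$
For $Z_2$, the right side is $\lesssim(N')^{-\nu/2}=\sqrt{\lambda/\omega}$. For $Z_1$ there are two cases.

If $p\le4$, then $\|Z_1\|_r\lesssim\lambda^{-1/2}$. The right side of (12) is thus $\lesssim(N')^{-\nu}\lambda^{-1/2}=\sqrt\lambda/\omega$.

If $p>4$, put $t=2/(p-2)$. Hölder's inequality gives
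$$\mathbb E\,a^2|z|^2\le\lambda^{-t}\,\mathbb E\big[a^{2+2t}|z|^{2-2t}\big]\le\lambda^{-t}(\mathbb Ea^p)^t(\mathbb E|z|^2)^{1-t}\lesssim\lambda^{-t}.$$
Here we used $pt=2+2t\le4$. Since $1+t=1/\nu$, the square of the right side of (12) is $\lesssim\lambda^{-t}/N'=\lambda\omega^{-1/\nu}\le\lambda/\omega$.

It remains to treat the covariance. Let $t_0=\|a\|_p(100N')^{1/p}$. With probability at least $0.99$, all runs in the group have $a\le t_0$. Truncation at this level changes $\mathbb E\,zz^T$ by at most
$$\lambda^{-1}\mathbb E[a^2;\,a>t_0]\lesssim\lambda^{-1}(N')^{-\nu}=1/\omega.$$
The sample mean of the truncated $zz^T$ has variance at most $nt_0^2/(\lambda N')\lesssim1/\omega$. By Markov's inequality, a suitable $\omega\lesssim1$ now makes all requirements of Definition 2 hold with probability at least $0.9$.

Call a group good if it is $\lambda$-accurate. By Hoeffding's inequality, more than half of the groups are good with probability at least $1-e^{-0.32k}\ge1-\beta$. For large $c$, the condition $\varepsilon\le1$ ensures that $N\ge k$, that $\lambda\lesssim(\log(1/\beta)/N)^\nu$, and that Theorem 1 applies to every good group.

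On this event, $d_{ij}\asymp|\hat K_i-\hat K_j|_\Lambda$ for all $i,j$, by Lemma 4(i). By (10), every good $i$ has $\operatorname{median}_jd_{ij}\lesssim\sqrt\lambda$. So does the selected index. Its gain is therefore within $O(\sqrt\lambda)$ of some good gain in the norm $|\cdot|_\Lambda$. Thus $|\hat K-K^*|_\Lambda\lesssim\sqrt\lambda$, which is at most $r_0$ for large $c$. Now apply (11). ∎

**Remark 1.** Assumption 1 alone implies Assumption 2 with $p=2+(nm\kappa)^{-c}$, after a polynomial enlargement of $\kappa$. Indeed, let $U=x^TYx$ with $Y$ as in Lemma 1 for the gain $K_0$. The drift of $U^{p/2}$ is at most $\frac p2U^{p/2}\big(-1/\kappa+O(p-2)\big)$. So Theorem 2 always applies, although its exponent may be small. No moment above the second is assumed for the optimal closed loop.

## 4 EXAMPLES

This section gives two analytical examples. The first shows that the exponents in Theorems 1 and 2 are optimal. The second shows why the experiment of [5] had to be changed. Symbols introduced here are local to this section.

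A *learner* runs $N$ experiments from $x_0$ and then returns a gain. It observes the state paths exactly, for as long as it likes. It may use any randomized nonanticipative input for which the closed loop has a unique strong solution, and this input may depend on all earlier experiments.

**Theorem 3.** *For every $p\ge2$ and $N\ge2$ there are two systems with $m=1$, $d=2$, $K_0=0$, $Q=I$, $R=1$ and the same $x_0$, which satisfy Assumptions 1 and 2 with $n,\kappa\le(p\log2N)^c$ and have the following property. For every learner, on one of the two systems,*
$$\mathbb P\Big(J(\hat K)-J(K^*)\ge\frac{c'}p\,N^{-(1-2/p)}\Big)\ge\frac38.$$

**Proof.** The systems differ in one sign, which is visible only during a rare excursion of the state. Put
$$\alpha=\log(c_0pN),\qquad\mu=\frac{1-1/\alpha}p,\qquad k=\lceil(1+2p)\alpha\rceil,$$
where $c_0$ is large. Then $\alpha\ge2$ and $1/(2p)\le\mu\le1/2$. Let $S(s)=w_1(s)-s/2$ and
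$$Z_j=e^{\nu_jS},\quad\nu_j=\mu+2\mathrm ij/k\quad(0\le j\le k^2),\qquad g(s)=e^{-\mu s/16}.$$
These processes solve linear equations, since $dZ_j=\frac12(\nu_j^2-\nu_j)Z_j\,ds+\nu_jZ_j\,dw_1$. Define
$$f(t)=\cos^{2k^2}\big((t-\alpha)/k\big),\qquad y=Z_0f(S).$$
By the binomial theorem, $y=\operatorname{Re}\sum_jb_jZ_j$ with $\sum_j|b_j|\le1$. For $\vartheta=\pm1$, let
$$d\zeta=(-\zeta+\vartheta y+u)\,ds+(Z_0+g)\,dw_2,\qquad\zeta(0)=0.$$
The state consists of $Z_0$, $g$, $\zeta$ and the real and imaginary parts of $Z_1,\dots,Z_{k^2}$. Thus $n=2k^2+3$.

*The assumptions.* All coefficients are bounded by a polynomial in $k$. The fundamental matrix of each $Z_j$ is $e^{\mu S}$ times a rotation, and $\|e^{\mu S(s)}\|_p^2=e^{-\mu s/\alpha}$. For $u=0$, the coordinate $\zeta$ is the output of a stable scalar filter driven by the other coordinates. The inequalities of Minkowski and Burkholder–Davis–Gundy therefore bound $\int\|\Phi_{K_0}\|_p^2ds$ by a polynomial in $p\alpha$. Since $Q=I$, a stabilizing solution exists and $\kappa_{K^*}\le\operatorname{tr}P^*\le\kappa_{K_0}$. This verifies both assumptions.

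*The information in the experiments.* The expected occupation density of $S$ at level $t$ is $2\min(1,e^{-t})$. Also $0\le f\le1$, and $f(t)\le e^{-(t-\alpha)^2}$ for $|t-\alpha|\le k$. Hence
$$\mathbb E\int f(S)^2\mathbf 1_{\{S\ge\alpha-k\}}\,ds\le ce^{-\alpha}.$$
On $\{S<\alpha-k\}$ we have $y^2/g^2\le e^{-\alpha}e^{\mu S+\mu s/8}$, because $\mu(k-\alpha)\ge\alpha$. Moreover $\mathbb Ee^{\mu S(s)}\le e^{-\mu s/4}$. Together these bounds give
$$\mathcal I:=\mathbb E\int\frac{y^2}{(Z_0+g)^2}\,ds\le cpe^{-\alpha}.$$

Give the learner $N$ independent copies of the pair $(w_1,Y)$, where $dY=\vartheta y\,ds+(Z_0+g)\,dw_2$. Since $d\zeta=(u-\zeta)\,ds+dY$, it can reproduce any experiment from them without knowing $\vartheta$. By the Cameron–Martin formula, applied conditionally on $w_1$, the relative entropy between the two laws is $2N\mathcal I$. This is at most $1/8$ for large $c_0$. By Pinsker's inequality, their total variation distance is at most $1/4$.

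*No gain is good for both systems.* Comparing the terms that contain $\zeta$ in the SARE gives
$$K_\vartheta^*x=-(\sqrt2-1)\zeta-\vartheta\psi,\qquad\psi(s)=(\sqrt2-1)\int e^{-\sqrt2t}\,\mathbb E[y(s+t)\mid\mathcal F_s]\,dt.$$
Here $\mathcal F_s$ is the filtration of the noise, and $\psi$ is a linear function of the $Z_j$. Write $\|U\|^2=\mathbb E\int U^2ds$.

We have $y\ge0$, and $f\ge1/4$ on $[\alpha-1,\alpha+1]$. If $|S(s)-\alpha|\le1/4$ and $t\le1$, then $S(s+t)$ lies in this interval with probability at least an absolute constant. So $\psi\ge c'e^{\mu\alpha}$ whenever $|S-\alpha|\le1/4$. The occupation density then yields, with $c'$ decreased as needed,
$$\|\psi\|^2\ge c'e^{(2\mu-1)\alpha}\ge\frac{c'}p\,N^{-(1-2/p)}.\tag{13}$$

Write a given gain as $Kx=(t-\sqrt2+1)\zeta+\chi$, where $t\in\mathbb R$ and $\chi$ is linear in the other coordinates. Put $r=\sqrt2-t$. If $r\le0$, then $K$ is not a stabilizer of either system. Otherwise
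$$\zeta=\zeta_0+\vartheta\zeta_1+\zeta_2,$$
where $\zeta_0,\zeta_1,\zeta_2$ are the responses of the filter $e^{-rs}$ to $\chi\,ds$, $y\,ds$ and $(Z_0+g)\,dw_2$. None of them depends on $\vartheta$. The first two are functions of $w_1$, and the third has mean zero given $w_1$. Furthermore,
$$\|\zeta_1\|\le\|Z_0+g\|/r,\qquad\|\zeta_2\|^2=\|Z_0+g\|^2/(2r),\qquad\|Z_0+g\|^2\ge16.$$

By (3), the excess cost on system $\vartheta$ is $\|t\zeta+\chi+\vartheta\psi\|^2$. Its average over the two signs is at least
$$\Delta=t^2\|\zeta_2\|^2+\|t\zeta_1+\psi\|^2.$$
If $|t|\ge0.4$, then $\Delta\ge1/2$. If $|t|<0.4$, then $1\le r\le2$, so $\|\zeta_1\|\le2\|\zeta_2\|$ and $\|\psi\|^2\le5\Delta$. By (13), every gain has excess cost at least $c'p^{-1}N^{-(1-2/p)}$ on one of the two systems.

The two events of success are therefore disjoint, and their probabilities sum to at most $1+1/4$. One of them is at most $5/8$. ∎

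**Corollary 1.** *Consider bounds that hold for all systems of the form (1) satisfying the respective assumptions, with constants polynomial in $n,m,\kappa$.*

*(i) For each fixed $p>2$, no learner improves the exponent $1-2/p$ of Theorem 2.*

*(ii) No procedure based on the data $(\Omega,\eta_1,\eta_2)$ replaces $\delta$ in Theorem 1 by $\delta^\gamma$ with $\gamma>1$.*

*(iii) Under Assumption 1 alone, reaching a fixed small excess cost with probability $2/3$ can require $\exp((n\kappa)^{c'})$ paths.*

**Proof.** In Theorem 3, every polynomial in $n$ and $\kappa$ is $N^{o(1)}$ for fixed $p$. This gives (i). Taking $p=2$ gives (iii). For (ii), take $p=4$. The moment bounds in the proof of Theorem 2 show that sample means have error $\delta\lesssim N^{-1/2}$ with probability $0.9$. An excess cost $\lesssim\delta^\gamma$ would then contradict Theorem 3 for large $N$. ∎

The second example has one Brownian motion. Let $K_0=0$, $Q=I$, $R=1$, $x_0=(1,0,0,0)^T$ and $\vartheta=\pm1$, and consider
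$$\begin{aligned}dx_1&=-x_1\,ds,&dx_2&=-x_2\,ds+x_1\,dw,\\dx_3&=(u-x_3)\,ds,&dx_4&=-x_4\,ds+(x_3+\vartheta x_2)\,dw.\end{aligned}$$
Apply any exploration signal $u=e(\cdot)$ that is independent of $w$. Given $e$, the coordinates $x_1,x_3$ are deterministic and $x_2,x_4$ are centered. The equations for $\mathbb Ex_2^2$, $\mathbb Ex_2x_4$ and $\mathbb Ex_4^2$ have the source terms $x_1^2$, $x_1x_3$ and $x_3^2+\mathbb Ex_2^2$. Hence the second moments of $(x(s),u(s))$, and with them the data matrices of [5], do not depend on $\vartheta$.

However, the SARE gives $P_{23}^*=\vartheta/(4+2P_{33}^*)$, so the two optimal gains differ. In either optimal loop the four coordinates are linearly independent in $L^2(ds\times d\mathbb P)$. Indeed, $x_1$, the pair $(x_2,x_3)$ and $x_4$ are nonzero and lie in different Wiener chaoses, and $x_3$ is differentiable while $x_2$ is not.

By (3) and Lemma 1(ii), gains whose excess cost tends to zero have trajectories that converge in $L^2$ to the optimal one. Linear independence and (3) then force the gains to converge to $K_\vartheta^*$. So no gain is nearly optimal for both signs. These systems violate the rank condition of [5], and they show that Theorem 1 has no analogue for those data, even when the data are exact.

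## 5 CONCLUSION

Given a stabilizer and the bounds of Assumption 1, Problem (LQS) can be solved from one batch of off-policy data with no rank condition. The excess cost from $x_0$ is linear in the data error, with a polynomial constant. Under Assumption 2, $N$ paths give the rate $N^{-(1-2/p)}$, and adaptive experiments cannot improve this exponent with a polynomial constant. The worst-case exponent is thus set by the tails of the state under the given stabilizer, and poor excitation does not affect it.

We have not optimized the degree of the polynomial. The upper bounds hold for any number of Brownian motions, but Theorem 3 uses two. It does not exclude faster rates when there is a single Brownian motion and paths are observed exactly.
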